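# The sharp convergence condition for Newton-like methods under Yamamoto's hypotheses has no closed form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamamoto's hypotheses for Newton-like methods involve five constants $K,L,M,l,m$. We study the largest bound on the first step that guarantees convergence for every problem with these constants, in every Banach space. We determine it by a scalar recurrence for $K=0$ and in the limit $K\to0$, provided that $L,m>0$, $2l+m<1$ and $M/L$ is large enough. We deduce that, as a function of the five constants, it has no closed form: it is not definable in $\mathbb R_{\rm an,exp}$. This remains true if $K>0$ is required and if the derivative is only Hölder continuous.

We then consider the best sufficient condition given by the classical majorizing sequence in the Lipschitz case. For fixed $K>0$ and $L+M>0$, it has a closed form in $(l,m)$ if and only if $K=L+M$ or $K=M=2L$. The second case yields a new explicit convergence theorem.

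**Key Words and Phrases:** Newton-like approximations, sharp convergence conditions, majorizing sequences, differential transcendence.

**Mathematics Subject Classification:** 65J15, 47J25, 03C64.

## 1. Introduction

Let $f$ be a Fréchet differentiable operator between Banach spaces $X$ and $Y$. A Newton-like method for the equation
$$f(x)=0\tag{1}$$
replaces $f'(x)$ in Newton's method by a bounded linear operator $A(x)$:
$$x_{n+1}=x_n-A(x_n)^{-1}f(x_n),\qquad n\ge0.\tag{2}$$

Theorems of Kantorovich type for (2) were proved by Rheinboldt [13] in 1968, by Dennis [7] in 1971 and by Yamamoto [15] in 1987. Argyros [2] and Cianciaruso [6] treated generalized Hölder conditions and obtained criteria of which neither implies the other. Later refinements use center conditions [3], recurrent functions [5] and restricted domains [4]. Each of these papers gives a sufficient condition on the length of the first step.

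We ask whether this line of improvements can end with a formula for the best possible condition. There are two versions of the question, one for the method itself and one for the majorant technique.

In Section 2 we treat the method itself. We find the sharp condition on a boundary part of the range of the constants, where the extremal problems are two-dimensional. From it we prove that no closed formula gives the sharp condition on the whole range.

In Section 3 we treat the majorizing sequence that underlies the Lipschitz theorems of [15] and [6]. We list all triples $(K,L,M)$, with $K>0$ and $L+M>0$, for which its exact convergence condition has a closed form. Besides Yamamoto's case there is exactly one more ray.

Several tools are borrowed. Estimates that compare $f'$ only with its value at $x_0$ appear, for Newton's method, in [9]. The coefficient recursion for algebraic differential equations is due to Hurwitz [10]. Polynomial dependence on a parameter is used to prove divergence in [12], and the global continuation of invariant curves is used in [14]. Critical curves for recurrences of the type that arises in Section 3 when $K=2M$ are studied in [1], in a probabilistic setting.

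## 2. The sharp convergence condition under Lipschitz and Hölder hypotheses

Fix $0<\theta\le1$. For simplicity, $f$ and $A$ are defined on all of $X$; the convergence proofs use only a ball containing the iterates. We suppose that $A_0:=A(x_0)$ is invertible, that $\|A_0^{-1}f(x_0)\|\le a$, and that
$$\|A_0^{-1}(f'(x)-f'(y))\|\le K\|x-y\|^\theta,\tag{3}$$
$$\|A_0^{-1}(A(x)-A_0)\|\le L\|x-x_0\|+l,\tag{4}$$
$$\|A_0^{-1}(f'(x)-A(x))\|\le M\|x-x_0\|+m.\tag{5}$$
The constants are nonnegative and $l+m<1$. We say that (2) *converges* if the iterates are well defined and tend to a solution of (1).

**Theorem 2.1** ([15]). *If $\theta=1$ and $2a\max\{K,L+M\}\le(1-l-m)^2$, then (2) converges.*

Let $a^\sharp=a^\sharp(K,L,M,l,m)$ be the supremum of those $a$ for which (2) converges for all $X,Y,f,A,x_0$ as above.

We say that a condition or a function has a *closed form* if it is definable in the structure $\mathbb R_{\rm an,exp}$. This means that it is given by a finite formula built from real constants, arithmetic operations, inequalities, $\exp$, real analytic functions restricted to compact boxes, logical connectives, and quantifiers over $\mathbb R$.

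Logarithms, real powers, smallest roots, suprema and limits are therefore allowed. So are the parameter $\alpha$ of [6, formula (8)] and tests on a fixed number of terms of a majorizing sequence. We need one fact, due to van den Dries, Macintyre and Marker.

**Theorem 2.2** ([8, Section 5]). *If $\varphi:(0,\varepsilon)\to\mathbb R$ is definable in $\mathbb R_{\rm an,exp}$ and has an asymptotic expansion $\sum_{j\ge0}\varphi_js^j$ as $s\to0^+$, then this series has a positive radius of convergence.*

We estimate the steps and the distances from $x_0$ by two separate sequences. Set $r_0=0$, $d_0=a$, $\gamma_0=0$, $\gamma_n=l+Lr_n$ for $n\ge1$, and
$$r_{n+1}=a+mr_n+Kr_n^{1+\theta}+\gamma_nd_n,\qquad d_{n+1}=\frac{m+\gamma_n+K\max\{r_n,r_{n+1}\}^\theta}{1-\gamma_{n+1}}\,d_n.\tag{6}$$

**Lemma 2.3.** *If $\gamma_n<1$ for all $n$ and $\sum d_n<\infty$, then (2) converges, with $\|x_n-x_0\|\le r_n$ and $\|x_{n+1}-x_n\|\le d_n$.*

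**Proof.** We may assume that $x_0=0$, $Y=X$ and $A_0=I$. Put $g(x)=x-f(x)$, $E_n=I-A(x_n)$ and $h_n=x_{n+1}-x_n$. Then $\|g(0)\|\le a$ and $\|g'(x)\|\le m+K\|x\|^\theta$. From (2),
$$x_{n+1}=g(x_n)+E_nh_n,\qquad (I-E_{n+1})h_{n+1}=g(x_{n+1})-g(x_n)-E_nh_n.\tag{7}$$
The two bounds, together with $\|E_n\|\le\gamma_n<1$, follow by induction. Thus $(x_n)$ is a Cauchy sequence, and $\|f(x_n)\|\le2d_n\to0$. $\square$

Now let $K=0$ and put $p_n=(1-\gamma_n)d_n$. Since $p_{n+1}-mp_n=(1+m)\gamma_nd_n$, the numbers $w_n=r_n-p_n/(1+m)$ satisfy $w_{n+1}=a+mw_n$. Hence
$$p_{n+1}=\frac{m+\gamma_n}{1-\gamma_n}\,p_n,\qquad r_n=w_n+\frac{p_n}{1+m},\qquad w_n=\frac a{1-m}-\frac{2am^n}{1-m^2}.\tag{8}$$
These identities hold for any choice of the numbers $\gamma_n<1$ in (6). The factor in the first one is less than $1$ exactly when $\gamma_n<\bar\gamma:=(1-m)/2$.

For $L>0$, $0<m<1$ and $0\le l<\bar\gamma$ we define
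$$\beta(l,m):=\sup\{La:\ \gamma_n<\bar\gamma\text{ for all }n\}.$$
By scaling, $\beta$ does not depend on $L$. We have $0<p_n\le p_1=ma$ for $n\ge1$ as long as the preceding $\gamma_j$ stay below $\bar\gamma$. Therefore
$$\frac{(\bar\gamma-l)(1-m^2)}{1+2m-m^2}\le\beta(l,m)\le(\bar\gamma-l)(1-m).\tag{9}$$

**Theorem 2.4.** *Let $L,m>0$, $2l+m<1$ and $M/L\ge1+l/\beta(l,m)$. Then*
$$a^\sharp(0,L,M,l,m)=\lim_{K\to0^+}a^\sharp(K,L,M,l,m)=\frac{\beta(l,m)}L .$$
*For every larger $a$, divergence occurs in $\mathbb R^2$ with the maximum norm, with $A(x)$ invertible for all $x$.*

**Proof.** Let $La<\beta$, and choose $a'>a$ whose sequence satisfies $\gamma_n'<\bar\gamma$ for all $n$. Since $w_n\ge a/(1+m)$ for $n\ge1$, induction in (8) gives
$$p_n\le p_n',\qquad \gamma_n\le\gamma_n'-\frac{L(a'-a)}{1+m}\qquad(n\ge1).$$
So $p_n$ and $d_n$ tend to $0$ geometrically, and $r_n\to r_\infty=a/(1-m)$ with $l+Lr_\infty<\bar\gamma$. The same induction shows that $\beta$ is nonincreasing in $l$.

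Choose $\rho>r_\infty$ with $l+L\rho<\bar\gamma$, and $\varepsilon>0$ with $a+m\rho+\varepsilon<\rho$. For small $K\ge0$, the recurrence (6) preserves the region $r\le\rho$, $d\le\varepsilon$. In this region it multiplies $d$ by at most
$$\frac{m+l+L\rho+K\rho^\theta}{1-l-L\rho}<1.$$
For $K=0$ the orbit eventually satisfies $r_n<\rho$ and $d_n<\varepsilon$. By continuity this also happens for small $K>0$. Lemma 2.3 gives $a^\sharp\ge a$ for all small $K\ge0$.

Now let $La>\beta$. On $\mathbb R^2$, with $x=(\xi,\eta)$ and $x_0=0$, define $f(x)=x-g(x)$ and $A(x)=I-E(x)$ by
$$g(x)=(a+m\xi,\ a-m\eta),\qquad E(x)=\gamma(\xi)\begin{pmatrix}0&\sigma(\eta)\\0&1\end{pmatrix},$$
$$\gamma(\xi)=\min\{\bar\gamma,\ l+L|\xi|,\ M|\xi|\},\qquad\sigma(\eta)=\operatorname{sign}(a-(1+m)\eta).$$
We have $\|f(0)\|=a$, $\|g'\|=m$ and $\|E(x)\|=\gamma(\xi)<1$. Thus $A(x)$ is invertible and (3)–(5) hold for every $K\ge0$.

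The second component of (2) shows that $\sigma(\eta_n)$ is the sign of $\eta_{n+1}-\eta_n$. By (7), the numbers $\xi_n$ and $|\eta_{n+1}-\eta_n|$ then satisfy (6) with $K=0$ and with $\gamma(\xi_n)$ in place of $\gamma_n$. For $n\ge1$ we have $\xi_n\ge a$, and $(M-L)a\ge l$, so
$$\gamma(\xi_n)=\min\{\bar\gamma,\ l+L\xi_n\}.$$
Since $La>\beta$, there is $N$ with $\gamma(\xi_N)=\bar\gamma$. By (8), from that index on $p_n$ is a positive constant, $\xi_n$ increases and $\gamma(\xi_n)=\bar\gamma$. Hence $|\eta_{n+1}-\eta_n|$ does not tend to $0$. $\square$

Next we parametrize the graph of $\beta$ near $l=\bar\gamma$. Put $\delta=1-m$ and $\mu=(1+m)/2$. Let $\mathcal R_k$ be the ring of rational functions
$$\mathcal R_k=\mathbb Q\big[m,(1-m)^{-1},\dots,(1-m^k)^{-1}\big],\qquad\mathcal R_0=\mathbb Q[m].$$

**Lemma 2.5.** *For $0<m<1$ there is a function $\Lambda(z,m)=\sum_{k\ge1}c_k(m)z^k$, holomorphic and bounded by $1$ in $|z|<\delta/100$, with the following properties.*

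(i) *For $0<z<m\delta/100$,*
$$\beta(\ell(z),m)=\frac{\mu^2\delta z}m,\qquad\text{where}\quad \ell(z):=\frac\delta2-\frac{\mu^2z}m-\frac{\mu\delta z}2e^{-\Lambda(z,m)}.$$

(ii) *$c_k\in\mathcal R_k$, and for odd $k$ we have $c_k-\dfrac2{k(1-m^k)}\in\mathcal R_{k-1}$. In particular, for odd $k$, $c_k$ has a pole at every primitive $k$-th root of unity.*

**Proof.** Take $L=1$ and set
$$z=\frac{ma}{\mu^2\delta},\qquad P_n=\frac{p_{n+1}}{2\mu^2},\qquad P_*=\frac{\bar\gamma-l-a/\delta}\mu,\qquad v_n=\frac{\gamma_{n+1}-\bar\gamma}\mu .$$
Then (8) becomes
$$P_0=\frac{\delta z}2,\qquad P_{n+1}=P_n\frac{1+v_n}{1-v_n},\qquad v_n=P_n-P_*-zm^n.\tag{10}$$
Given $z$, we look for $P_*$ and a solution $P_n=P_*e^{\lambda_n}$ with $\lambda_n\to0$. With $h(v)=\log\frac{1+v}{1-v}$, it suffices to solve
$$\lambda_n=-\sum_{j\ge n}h(v_j),\qquad v_j=\frac{\delta z}2e^{-\lambda_0}(e^{\lambda_j}-1)-zm^j,\tag{11}$$
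and to take $P_*=\frac12\delta ze^{-\lambda_0}$.

We use the norm $\|\lambda\|=\sup m^{-n}|\lambda_n|$ on complex sequences. Let $\|\lambda\|\le1$ and $|z|\le\delta/100$. Then $|v_j|\le4|z|m^j$, the Lipschitz constant of $v_j$ with respect to $\lambda$ is at most $7|z|m^j$, and $|h'|\le3$ on the disc $|v|\le1/25$. So the right side of (11) is a contraction of the unit ball into itself. Its fixed point is holomorphic in $z$, real for real $z$, and zero at $z=0$. We put $\Lambda=\lambda_0$.

(i) For $0<z<m\delta/100$ we have $0<\ell(z)<\bar\gamma$. The solution just found is the sequence (8) for $l=\ell(z)$ and $a=\mu^2\delta z/m$. Since $p_n\not\to0$, the first part of the proof of Theorem 2.4 gives $a\ge\beta$.

If some $v_N$ were nonnegative, (10) would make $v_n$ strictly increasing for $n\ge N$, although $v_n\to0$. So all $v_n$ are negative, and $a\le\beta$.

(ii) We claim that the coefficient of $z^k$ in $\lambda_n$ is a polynomial in $m^n$ over $\mathcal R_k$, of degree at most $k$ and without constant term. Assume this for the indices below $k$.

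For $i\le k$, the coefficient of $z^i$ in $v_j+zm^j$ is then a polynomial in $m^j$ over $\mathcal R_{k-1}$, of degree at most $i-1$ and without constant term. Hence the coefficient of $z^k$ in $h(v_j)$ is such a polynomial of degree at most $k$. Its term of degree $k$ comes only from $h(-zm^j)$, and equals $-\frac2km^{kj}$ for odd $k$.

Since $\sum_{j\ge n}m^{ij}=m^{in}/(1-m^i)$, both the claim and (ii) follow. $\square$

We can now prove the main result.

**Theorem 2.6.** *Let $0<\theta\le1$.*

(a) *The condition $a<a^\sharp(K,L,M,l,m)$, in the variables $a,K,L,M,l,m$, has no closed form, even when restricted to $K>0$.*

(b) *Let $m\in(0,1)$ be transcendental, let $L>0$, and let $M/L$ be large enough, depending on $m$. Then on some open interval the function $l\mapsto a^\sharp(0,L,M,l,m)$ is real analytic and satisfies no nontrivial algebraic differential equation.*

**Proof.** (a) Suppose the contrary. By Theorem 2.4,
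$$\beta(l,m)=\lim_{M\to\infty}\lim_{K\to0^+}a^\sharp(K,1,M,l,m)$$
has a closed form. Since $\beta$ is nonincreasing in $l$ and $\ell$ is continuous, Lemma 2.5(i) shows that $\ell(z)$ is the only solution $l$ of $\beta(l,m)=\mu^2\delta z/m$. So $\Lambda(z,m)$ has a closed form on $0<z<m\delta/100$.

By Cauchy's estimate, $|c_k(m)|\le(100/\delta)^k$. The rational function $\delta^{2k}c_k(1-\delta)$ therefore has a Taylor series $\sum_{j\ge k}B_{jk}\delta^j$ at $\delta=0$. For $\frac12\le\tau\le1$, the same estimate shows that the terms with $k>N$ contribute $O(\delta^{N+1})$ to $\Lambda(\tau\delta^2,1-\delta)$. Hence
$$\Lambda(\tau\delta^2,1-\delta)\sim\sum_{j\ge1}B_j(\tau)\delta^j\quad(\delta\to0^+),\qquad B_j(\tau)=\sum_{k\le j}B_{jk}\tau^k .$$

By Theorem 2.2 this series has a positive radius of convergence for each $\tau$. By Baire's theorem there are a constant $C$ and an interval on which $|B_j|\le C^j$ for all $j$. Since $\deg B_j\le j$, Lagrange interpolation at equally spaced nodes gives $|B_{jk}|\le C_1^j$, with $C_1$ independent of $j$ and $k$.

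Thus no $c_k$ has a pole in $0<|m-1|<1/C_1$. This contradicts Lemma 2.5(ii) at $m=e^{2\pi i/k}$ for large odd $k$.

(b) Since $\ell'(0)\ne0$, the function $\ell$ is analytically invertible on some interval $(0,z_1)$. On $\ell((z_1/2,z_1))$ the function $\beta(\cdot,m)$ is analytic and bounded away from $0$. By Theorem 2.4 it equals $La^\sharp$ there when $M/L$ is large.

Suppose that it satisfies an algebraic differential equation. Such functions are closed under field operations, composition and inversion [11]. Hence $\Lambda$ satisfies an equation
$$G(z,\Lambda,\vartheta\Lambda,\dots,\vartheta^r\Lambda)=0,\qquad\vartheta=z\,\frac d{dz},$$
with a nonzero polynomial $G(z,Y_0,\dots,Y_r)$. By analytic continuation it holds near $z=0$.

This equation is a linear relation among series with coefficients in $\mathbb Q(m)$, so we may take the coefficients of $G$ in $\mathbb Q[m]$. As $m$ is transcendental, we may regard it as an indeterminate. Choose $G$ of least degree in the $Y_i$.

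The series $(\partial G/\partial Y_i)(z,\Lambda,\dots,\vartheta^r\Lambda)$ are then not all zero. Let $\nu$ be their least order, let $g_i\in\mathbb Q(m)$ be their coefficients of $z^\nu$, and put $H(k)=\sum_i g_ik^i$. This is a nonzero polynomial in $k$.

Let $\Lambda_k=\sum_{j<k}c_jz^j$. For $k>\nu$, Taylor's formula at $\Lambda$ shows that the coefficient of $z^{k+\nu}$ in $G(z,\Lambda_k,\dots,\vartheta^r\Lambda_k)$ is $-H(k)c_k$. Hence
$$H(k)c_k\in\mathcal R_{k-1}.$$
If $k$ is an odd prime, Lemma 2.5(ii) forces the rational function $H(k)$ of $m$ to vanish at $k-1$ roots of unity. The degree of its numerator is bounded independently of $k$. So $H(k)=0$ for all large primes $k$, a contradiction. $\square$

**Remark.** For $K=l=0$, $M=L>0$ and $m>0$, the lower bound in (9) is already more than $1.7$ times the bound of Theorem 2.1. The ratio is unbounded as $M\to\infty$.

We have not determined $a^\sharp$ for $K>0$. Theorem 2.6(a) concerns the whole range of the constants and does not exclude formulas on special subfamilies, such as Kantorovich's.

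## 3. The best majorant condition under Yamamoto's hypotheses

In this section $\theta=1$, $K>0$ and $\kappa:=L+M>0$. We also assume that $M+m>0$, since otherwise $A=f'$.

The usual induction (see the proof of [6, Theorem 2.2]) gives $\|x_{n+1}-x_n\|\le\Delta_n:=t_{n+1}-t_n$, where
$$t_0=0,\qquad t_1=a,\qquad\Delta_{n+1}=\frac{m+Mt_n+K\Delta_n/2}{1-l-Lt_{n+1}}\,\Delta_n.\tag{12}$$
Call $a$ *admissible* if all the denominators are positive and $(t_n)$ is bounded. In this case (2) converges. Let $a^*$ be the supremum of the admissible $a$. It is the best bound obtainable by majorizing (12), and $a^*\le a^\sharp$.

**Theorem 3.1.** *For fixed $K,L,M$, the function $(l,m)\mapsto a^*$ has a closed form if and only if $K=L+M$ or $K=M=2L$. In these cases, respectively,*
$$a^*=\frac{(1-l-m)^2}{2K(1-l)},\qquad a^*=\frac{(1-l-m)^2\,(5-5l+4m)}{27L\,(1-l)(1-l+m)}.\tag{13}$$
*In all cases (2) converges for $a\le a^*$.*

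**Proof.** Put $\bar t=(1-l-m)/\kappa$ and $c=m+M\bar t=1-l-L\bar t>0$. In the variables $s_n=(\bar t-t_n)/c$ and $u_n=\Delta_n/c$, the recurrence (12) is the iteration of the map $F(s,u)=(s',u')$ given by
$$s'=s-u,\qquad(1+Ls')\,u'=\Big(1-Ms+\frac K2u\Big)u.\tag{14}$$
With $b:=K/2-M$, the last expression equals $(1-Ms'+bu)u$.

*Step 1. The critical curve.* Consider initial points with $s>0$, $Ms\le1$ and $u>0$. If some $s_N\le0$, then $u_n$ increases from that index on, as long as the denominators stay positive. So admissibility means that $s_n>0$ for all $n$.

If $(s,\tilde u)$ is admissible and $u<\tilde u$, induction gives $u_n\le\tilde u_n$ and $s_n\ge\tilde s_n+\tilde u-u$ for $n\ge1$. Hence $\lim s_n>0$.

Conversely, suppose that $\lim s_n>\sigma>0$, where we allow $u=0$. Choose $\varepsilon>0$ with
$$q:=\frac{1-M\sigma+K\varepsilon/2}{1+L\sigma}<1.$$
The conditions $u_n<\varepsilon$ and $s_n-u_n/(1-q)>\sigma$ hold for large $n$ and are preserved by $F$. So slightly larger values of $u$ are admissible.

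Let $D(s)\in(0,s]$ be the supremum of the admissible $u$. The orbit of $(s,D(s))$ has $s_n\ge0$ by continuity, and hence $s_n>0$ because $u_n>0$. By the preceding paragraphs, $D(s)$ is the unique admissible $u$ for which $s_n\to0$. Therefore $F$ maps the graph of $D$ into itself, and $a^*=cD(\bar t/c)$ is admissible.

*Step 2. The two explicit cases.* The function $I=(1+Ls)u-\kappa s^2/2$ satisfies $I\circ F-I=\frac12(K-\kappa)u^2$. Summing along the orbit of $(s,D(s))$ gives
$$(1+Ls)D(s)=\frac\kappa2s^2-\frac{K-\kappa}2\sum_{n\ge0}u_n^2.\tag{15}$$
For $K=\kappa$ this is the first formula in (13).

For $K=M=2L$, expansion shows that
$$(2-Ls)(1+Ls)u-Ls^2(3-Ls)$$
is invariant under $F$. It therefore vanishes on the graph of $D$. Substituting $c=(2-2l+m)/3$ and $Ls=(1-l-m)/(3c)$ gives the second formula.

From now on we assume that $a^*$ has a closed form in $(l,m)$.

*Step 3. An analytic invariant curve.* Let $\bar D(s)=\sup_{t\le s}D(t)$. Since $\sum u_n=s$, we have $\sum u_n^2\le s\bar D(s)$. Then (15) gives first $\bar D(s)=O(s^2)$, and next $D(s)=\kappa s^2/2+O(s^3)$.

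Suppose that $D=D_N+O(s^{N+1})$ for a polynomial $D_N$, with $N\ge2$. Since $s^j-(s-D_N)^j=\frac12j\kappa s^{j+1}+\cdots$, there is a polynomial $H=O(s^3)$ such that
$$H(s)-H(s-D_N(s))=D_N(s)^2+O(s^{N+3}).$$
The same relation holds with $D$ in place of $D_N$, and the error is $O(s^{N+1}D(s))$. Summing along the orbit gives $\sum u_n^2=H(s)+O(s^{N+2})$. By (15), $D$ has an expansion to one more order.

So $D$ has an asymptotic power series $\hat D$. For $l=0$ we have $\bar t/c=(1-m)/(M+Lm)$, so $D$ has a closed form near $0$. By Theorem 2.2, $\hat D$ converges. The invariance equation of the graph of $D$ passes to the asymptotic series. Thus the graph of $\hat D$ is a germ $w_0$ of a complex curve invariant under $F$.

*Step 4. This curve is rational.* Let $\mathcal B$ be the set of irreducible germs of complex curves in $\mathbb P^2$. An injective parametrization of a germ also parametrizes the nearby germs of the same curve. These charts make $\mathcal B$ a one-dimensional complex manifold. It is Hausdorff because distinct germs have representatives that meet at most at their centers.

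Let $W$ be the component containing $w_0$, and let $\pi:W\to\mathbb P^2$ send each germ to its center. The Riemann surface $W$ is second countable by Radó's theorem, so $\pi$ is injective outside a countable set.

The function $s'\circ\pi$ is nonconstant near $w_0$, hence nowhere locally constant. So $F$ takes each germ in $W$ to a germ, and this defines a holomorphic map $R$ with $F\circ\pi=\pi\circ R$. As $R(w_0)=w_0$, we have $R(W)\subset W$. In the coordinate $s$ at $w_0$,
$$R(s)=s-\frac\kappa2s^2+\cdots.\tag{16}$$
By (14), a point with $Ms'\ne1$ has at most two preimages under $F$. Since $R$ is open, every point of $W$ has at most two preimages under $R$.

We now apply the uniformization theorem. By (16) and the Schwarz lemma, $W$ is not hyperbolic. It is not a torus, whose self-maps are affine. It is not $\mathbb C^*$, whose finite-to-one self-maps are monomials. So $W=\mathbb P^1$ or $W=\mathbb C$.

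Suppose that $W=\mathbb C$. By Picard's theorem and (16), we may take $R(z)=z^2+\frac14$. Represent $\pi$ by an entire map $\Pi:\mathbb C\to\mathbb C^3\setminus\{0\}$, and $F$ by a triple $\tilde F$ of quadratic forms. Then $\tilde F\circ\Pi=g\cdot(\Pi\circ R)$ with $g$ entire and $g\not\equiv0$.

Let $T_w(r)$ be the mean of the subharmonic function $\log\|\Pi\|$ on $|z-w|=r$. The mean of $\log|g|$ is nondecreasing in $r$, so
$$T_{1/4}(r^2)\le2T_0(r)+C\qquad(r\ge1).$$
By Jensen's formula, $T_w(r)-T_w(1)$ is the integral of $\log^+\big(r/\max\{1,|z-w|\}\big)$ against a positive measure independent of $w$. Hence $T_0(r/2)\le T_{1/4}(r)+C$ for $r\ge2$, and so
$$T_0(r^2/2)\le2T_0(r)+C\qquad(r\ge2).$$
Taking $r=2\exp(2^k)$ gives $T_0(r)=O(\log r)$. A holomorphic curve with logarithmic characteristic is rational.

In both cases we obtain a birational parametrization $\pi=(s(z),u(z))$ of an algebraic curve $\Gamma$, which is not a line. The map $R$ is rational, of degree $1$ or $2$.

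*Step 5. The case $\deg R=1$.* By (16) we may take $R(z)=z+1$ and $s(\infty)=0$. With $s_j=s(z+j)$, equation (14) reads
$$(1+Ls_1)(s_1-s_2)=\big(1-Ms_1+b(s_0-s_1)\big)(s_0-s_1).$$
At a pole of $s$ with largest real part, the left side is finite. So $b=0$, that is, $K=2M>0$.

Let $\nu$ be the highest order of a pole of $s$, and let $z_0+1,\dots,z_0+k$ be a maximal string of poles of this order. Let $\rho_j$ be the Laurent coefficient of order $-\nu$ at $z_0+j$, so that $\rho_0=\rho_{k+1}=0$. The terms of order $-2\nu$ give
$$L(\rho_{j+1}-\rho_j)=-M(\rho_j-\rho_{j-1}),\qquad1\le j\le k.$$
Hence $L\ne0$ and $\sum_{j=0}^k(-M/L)^j=0$. This forces $L=M$, and so $K=L+M$.

*Step 6. The case $\deg R=2$.* Define polynomial maps into a plane with coordinates $(s,p)$ by
$$\Phi(s,u)=\big(s-u,\ (1-Ms+Ku/2)u\big),\qquad\Psi(s,u)=\big(s,\ (1+Ls)u\big),$$
so that $\Phi=\Psi\circ F$. Let $Q(s,u)$ be an irreducible equation of $\Gamma$. Let $P(s,p)$ be an irreducible equation of the common closure of $\Phi(\Gamma)$ and $\Psi(\Gamma)$.

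The map $\Psi$ is an isomorphism off the line $1+Ls=0$. So, up to a constant factor, $P\circ\Psi=(1+Ls)^kQ$, with $k=0$ if $L=0$.

The restriction of $\Phi$ to $\Gamma$ has degree $2$. Hence $b\ne0$, the map $\Phi$ is finite of degree $2$, and $\Gamma$ is the whole preimage of its image, with $\Phi$ generically unramified along it. So $P\circ\Phi$ is a constant multiple of $Q$.

Give $s$ weight $1$ and $p$ weight $2$. Write the part of $P$ of highest weight $N$, up to a constant, as
$$s^e\prod_{i=1}^j(p-\zeta_is^2).$$
The forms $s-u$ and $(Ku/2-Ms)u$ are algebraically independent, so $\deg(P\circ\Phi)=N$. As $\deg(P\circ\Psi)\le N$, we get $k=0$. The polynomials $P\circ\Phi$ and $P\circ\Psi$ are thus proportional. Both equal $P(s,0)\not\equiv0$ at $u=0$, so they coincide.

Comparing their parts of degree $N$ at $s=1$ gives
$$(1-u)^e\prod_{i=1}^j\Big[\Big(\frac K2-\zeta_i\Big)u^2+(2\zeta_i-M)u-\zeta_i\Big]=\prod_{i=1}^j(Lu-\zeta_i).\tag{17}$$
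In particular $j\ge1$.

Suppose that $K\ne M$. Each bracket has degree at least $1$, with equality only if $\zeta_i=K/2$. So $e=0$, every $\zeta_i$ equals $K/2$, and
$$\big((K-M)u-K/2\big)^j=(Lu-K/2)^j.$$
Thus $K=L+M$.

Suppose that $K=M$. If $L=0$, again $K=L+M$. Otherwise we scale so that $L=1$, and put $\chi=K/2$ and $y=1-u$. The brackets become $(\chi-\zeta_i)y^2-\chi$. The left side of (17) is even or odd in $y$, so the family $(\zeta_i)$ is symmetric under $\zeta\mapsto2-\zeta$.

If exactly $\nu$ of the $\zeta_i$ equal $\chi$, the degrees in (17) give $2\nu=j+e$. Assume that $\chi\ne1$. By symmetry $2\nu\le j$, so $e=0$ and the remaining $\zeta_i$ equal $2-\chi$. Then (17) becomes
$$\big[\chi^2-2\chi(\chi-1)y^2\big]^\nu=\big[y^2-(\chi-1)^2\big]^\nu .$$
The constant terms give $\chi=\frac12$, and the leading terms then give $2^{-\nu}=1$, which is false. So $\chi=1$, that is, $K=M=2L$. $\square$

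**Remark.** The parameter $\alpha$ of [6, formula (8)] is by definition at least $\max\{1,(L+M)/K\}$, so it leads back to the condition of Theorem 2.1. Theorem 3.1 shows that, outside the two exceptional cases, no closed-form choice of such a parameter gives the exact condition for (12) for all $l,m$. This applies in particular when $L+M<K$ and when $K=L=M$, the two situations singled out in [6].

As an example of the new case, let $K=M=2L$ and $l=m=0$. The criterion of [2], as stated in [6], requires $aK\le\frac16$, and Theorem 2.1 requires $aK\le\frac13$. By (13), the method converges whenever
$$aK\le\frac{10}{27},$$
and no larger constant can be obtained from (12).
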